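# Sharper average performance bounds for greedy heuristics for the integer knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohli, Krishnamurti and Mirchandani bounded the expected performance ratio of the total-value greedy heuristic in terms of the probability $p$ that a greedy step is optimal. We raise their bound to its exact value for every number of items. We also study the better of the total-value and density-ordered solutions. If the optimal solution is almost surely unique and each heuristic has parameter $p$, the expected ratio is at least $2/(3-p)$, whatever the dependence between the heuristics. A variant that completes each partial total-value solution by the density rule has the same guarantee, without uniqueness and without any assumption on the density rule. Both guarantees are tight when the number of items is unrestricted. Finally, when every item fits $k$ times, we determine the largest expected relative error exactly for the density-ordered heuristic and to within a factor 1.013 for the total-value heuristic.

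*Keywords:* Integer knapsack; Greedy heuristics; Average performance; Joint performance

## 1. Introduction

In the integer knapsack problem, any number of units of each of $n$ items may be packed, and a packing of greatest value is sought within a weight limit. Two greedy rules are in common use. The density-ordered heuristic repeatedly packs the item with the best ratio of value to weight, and its worst-case ratio is $1/2$ [2]. The total-value heuristic repeatedly packs the item that can add the most value by itself. Its worst-case ratio is $1/(1+\lambda)$ [6], where
$$\lambda=\tfrac12+\tfrac16+\tfrac1{42}+\cdots=0.69103\ldots$$
The same constant governs harmonic bin packing [9] and online unbounded knapsack with removal [3]. The *joint heuristic*, which returns the better of the two greedy solutions, has worst-case ratio $2/3$ [7]. Iyer [4] studies combinations of the two rules computationally.

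Kohli, Krishnamurti and Mirchandani [8] analyzed average performance in a model that originates in [5]. The distribution of instances is arbitrary, except that each step of the heuristic agrees with an optimal solution with probability at least $p$. For the density-ordered heuristic their bound tends to $1/(2-p)$ as $n$ grows. Their main result [8, Theorem 7], which to our knowledge has not been improved, concerns the total-value ratio $r_{tv}$ and can be written as
$$E[r_{tv}]\ge 1-(1-p)\sum_{s=0}^{n-2}p^s\frac{\lambda}{B_s+\lambda},\qquad B_s=\frac{3^{s+1}-1}{2}.\tag{1}$$
They asked whether the joint heuristic has a better average guarantee than its components. They also asked how the bounds change when every item fits at least $k$ times.

A small example suggests why combining the heuristics should help. Take unit capacity and three items with values $1,1/2,1/6$ and weights just above $1/2,1/3,1/7$. The total-value heuristic may pack six units of the last item and obtain 1, while the density-ordered heuristic finds the optimum $5/3$. The difficulty in an average-case analysis is that the heuristics may first err at different steps. The model says nothing about how these errors are related.

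We obtain three results.

* **Exact form of (1).** In the term with index $s$, the series $\lambda$ can be replaced by the sum of its first $n-s-1$ terms. This strictly improves (1) for all $n\ge2$ and $p<1$, and it is best possible for each $n$ and $p$ (Theorem 6).
* **Combining the heuristics.** Suppose the optimum is almost surely unique and both heuristics have parameter $p$. Then the joint heuristic satisfies (1) with $1/2$ in place of $\lambda$. This lowers the error bound by more than 18% and gives an expected ratio of at least $2/(3-p)$, which is tight for unrestricted $n$. A second combination of the two rules achieves the same bound under the hypothesis of (1) alone (Theorem 11).
* **Small items.** If every item fits $k$ times and $n$ is unrestricted, we find the largest expected relative error to within a factor 1.013 for the total-value heuristic (Theorem 6). For the density-ordered heuristic we find it exactly (Theorem 8).

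For $p=1/2$ and large $n$, the density-ordered, total-value and joint guarantees are $0.667$, $0.751$ and $0.8$, respectively.

Section 2 sets out the heuristics and the model. Sections 3 and 4 treat the two heuristics separately, and Section 5 treats their combinations. Section 6 lists what remains open.

## 2. Notation and heuristic description

The capacity is $C$. Item $i$ has weight $0<w_i\le C$, value $v_i>0$ and density $\rho_i=v_i/w_i$. A *block* is a collection of units of a single item. The greatest value of a block of weight at most $c$ is
$$g(c)=\max_i v_i\lfloor c/w_i\rfloor .$$
For every positive integer $l$ and every item $i$,
$$g(lc)\ge l\,g(c),\qquad g(c)\ge\rho_i(c-w_i),\qquad g(c)\ge\frac{l}{l+1}\rho_ic\quad\text{if }w_i\le c/l.\tag{2}$$
The last inequality is Lemma 5 of [8]. It holds because an item that fits at least $l$ times fills more than $l/(l+1)$ of the capacity.

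Both heuristics start with $C_1=C$. At step $j$ they choose an item that fits in $C_j$, which we call item $j$, and pack $n_j=\lfloor C_j/w_j\rfloor$ units of it. These have value $V_j=n_jv_j$ and leave capacity $C_{j+1}=C_j-n_jw_j$. The total-value heuristic chooses an item with $V_j=g(C_j)$, and the density-ordered heuristic chooses a densest item. Each stops when nothing fits. Since $C_{j+1}<w_j$,
$$C_j>(n_j+1)C_{j+1}\ge 2C_{j+1}.\tag{3}$$
Our guarantees hold however ties are broken. In examples we specify the choices.

The *completion heuristic* runs the total-value heuristic. Before each step, it also completes the current partial solution by the density-ordered heuristic, and at the end it returns the best solution seen. After one sort, a completion takes $O(n)$ time, as does a total-value step. The idea of evaluating completions of partial solutions comes from rollout algorithms [1,10] and from the augmentation of greedy prefixes in [11].

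We write $r_{tv}$, $r_d$, $r_{\rm joint}$ and $r_{\rm comp}$ for the ratios of the four heuristic values to the optimal value $Z$.

Let $P_j$ be the problem with capacity $C_j$, and let $Z_j$ be its optimal value. Step $j$ is *greedy-optimal* if its block lies in some optimal solution of $P_j$, that is, if $Z_j=V_j+Z_{j+1}$. Let $S$ be the number of steps before the first one that is not greedy-optimal. If there is no such step, the heuristic is optimal and we put $S=\infty$. We write $S_{tv}$ and $S_d$ for the two heuristics. If $S=s<\infty$, then
$$Z=V_1+\cdots+V_s+Z_{s+1}.\tag{4}$$
In that case between 2 and $n-s$ items fit in $C_{s+1}$, so $s\le n-2$.

For a random instance, a heuristic *has parameter* $p\in[0,1)$ if $\Pr(S\ge s)\ge p^s$ for all $s\ge1$. This holds in the model of [8], where each step is greedy-optimal with probability at least $p$ given that the earlier ones were.

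**Lemma 1.** *Let $e_0\ge e_1\ge\cdots$ tend to $e_\infty=0$. If a heuristic has parameter $p$, then $E[e_S]\le(1-p)\sum_{s\ge0}p^se_s$.*

**Proof.** We have $E[e_S]=\sum_{s\ge0}(e_s-e_{s+1})\Pr(S\le s)$. Substitute $\Pr(S\le s)\le1-p^{s+1}$ and collect terms. □

## 3. Total-value greedy heuristic

We measure the size of $P_j$ in two ways:
$$G_j=g(2C_j),\qquad \psi_j=C_j\max\{\rho_i: w_i\le 2C_j/3\},$$
where an empty maximum is zero. Lemma 2 shows that both measures shrink by a factor of at least three at each step. Its case distinction is taken from Lemmas 2–4 of [8]. Lemmas 3 and 4 then bound the loss in a subproblem by these measures.

**Lemma 2.** *At every step $j$ of the total-value heuristic,*
$$V_j\ge G_{j+1},\qquad G_j\ge3G_{j+1},\qquad V_j\ge\psi_j/2,\qquad \psi_j\ge3\psi_{j+1}.$$

**Proof.** The first inequality follows from (3) and the third from (2). If $C_j\ge3C_{j+1}$, the second follows from (2) and the fourth from the definition of $\psi_j$.

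Otherwise, scale the weights so that $C_{j+1}=1$ and $C_j=y\in(2,3)$. The chosen block weighs $y-1<2y/3$. Three copies of it fit in $2y$, so $G_j\ge3V_j\ge3G_{j+1}$. An item of weight at most $2/3$ fits three times in $y$, so (2) gives $V_j\ge\frac34y\,\psi_{j+1}$. Since item $j$ weighs less than $2y/3$,
$$\psi_j\ge \frac{yV_j}{y-1}\ge\frac34\cdot\frac{y^2}{y-1}\,\psi_{j+1}\ge3\psi_{j+1}.\qquad\square$$

In particular, after $s\ge0$ steps,
$$V_1+\cdots+V_s\ge\frac{3^s-1}{2}\,G_{s+1}.\tag{5}$$

Lemmas 3, 4, 7 and 9 concern a single subproblem. In them we scale its capacity to 1, write $Z^*$ for its optimal value, and drop the subscripts from $V=g(1)$, $G=g(2)$ and $\psi$. Put
$$h(1)=1,\qquad h(i+1)=h(i)(h(i)+1),\qquad \lambda_m=\sum_{i=2}^m\frac1{h(i)}.$$
Thus $\lambda_2=1/2$, $\lambda_3=2/3$, and $\lambda_m$ increases to $\lambda$. The next lemma is the standard argument of [6,9], with a count of the items added.

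**Lemma 3.** *A collection of units of at most $m$ items, with total weight at most $1/h(i)$, has value at most $V\sum_{l=i}^{i+m-1}1/h(l)$.*

**Proof.** Write $h=h(i)$ and use induction on $m$. For $m=1$ the collection is a block, and (2) applies. Let $m\ge2$.

Suppose some unit weighs more than $1/(h+1)$. Its value is at most $V/h$. The other units weigh less than $1/h(i+1)\le1/(h+1)$ in total. They therefore belong to the other $m-1$ items, and the induction hypothesis applies to them.

If there is no such unit, all densities in the collection are at most $V(h+2)/(h+1)$ by (2). The value is then at most $V(1/h(i)+1/h(i+1))$. □

**Lemma 4.** *Suppose at most $m$ items fit in the subproblem, where $m\ge2$, and let $L=Z^*-V$. Then*
$$L\le\lambda_mV,\qquad L\le\lambda_mG/3,\qquad L\le0.35\,\psi .$$

**Proof.** The first inequality is Lemma 3 with $i=1$. For the others, fix an optimal solution and let $a$ be its heaviest unit.

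*Case 1: $w_a>2/3$.* We have $L\le Z^*-v_a$. The other units weigh less than $1/3$ in total. Their densities are at most $\psi$, and at most $7G/12$ by (2) with $c=2$ and $l=6$. Hence $L\le\psi/3$ and $L\le7G/36$.

*Case 2: $w_a\le1/2$.* Let $\rho$ be the largest density in the solution. Then $Z^*\le\rho\le\psi$, while (2) gives $V\ge2\rho/3$ and $G\ge8\rho/5$. Hence $L\le\rho/3$, so $L\le\psi/3$ and $L\le5G/24$.

*Case 3: $1/2<w_a\le2/3$.* Here $v_a\le G/3$ and $v_a\le w_a\psi$. If the other units are worth at most $FV$ for some $F\le1$, then $V\ge v_a$ gives
$$L\le v_a-(1-F)V\le Fv_a .$$
Lemma 3 with $i=2$ permits $F=\lambda_m$, so $L\le\lambda_mG/3$.

For the third inequality it suffices to find such an $F$ with $Fw_a\le0.35$. If no other unit weighs more than $1/3$, then (2) permits $F=\frac43(1-w_a)$, and $Fw_a\le1/3$. Otherwise one other unit has weight in $(1/3,1/2)$ and value at most $V/2$. The rest weigh less than $2/3-w_a<1/6$ in total and have densities at most $7V/6$. We may then take $F=\frac12+\frac76(\frac23-w_a)$, and
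$$Fw_a=w_a\Big(\frac{23}{18}-\frac76w_a\Big)\le\frac{529}{1512}<0.35 .$$

Both $7/36$ and $5/24$ are below $\lambda_3/3=2/9$. So it only remains to show that $L\le G/6$ when $m=2$. The optimum then consists of a lighter block of value $X$, possibly empty, and a heavier block of value $Y$. If the lighter block weighs at most $1/3$, then $L\le X\le G/6$. If not, the heavier block weighs less than $2/3$, so $Y\le G/3$. Also $V\ge\max(2X,Y)\ge X+Y/2$, and therefore $L\le Y/2\le G/6$. □

For integers $s,k\ge1$, let
$$B_{s,k}=\frac{(4k+5)3^{s-1}-1}{2},$$
so that $B_{s,1}=B_s$. We also put $B_{0,1}=B_0=1$.

**Theorem 5.** *Suppose $S_{tv}=s<\infty$.*

(a) *For every instance with $n$ items, $r_{tv}\ge B_s/(B_s+\lambda_{n-s})$.*

(b) *If $s\ge1$ and all weights are at most $C/k$, then $r_{tv}\ge B_{s,k}/(B_{s,k}+0.7)$.*

**Proof.** Let $A=V_1+\cdots+V_{s+1}$ and $L=Z_{s+1}-V_{s+1}$. By (4), $r_{tv}\ge A/(A+L)$.

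(a) By (5) and Lemma 4,
$$\lambda_{n-s}A\ge\frac{3^s-1}2\cdot3L+L=B_sL.$$

(b) Let $i$ be any item that fits in $C_2$. Then $V_2\ge\rho_iw_i$, and $V_1\ge\rho_i(C_1-w_i)$ by (2). Since $n_1\ge k$, (3) gives $V_1+V_2\ge(k+1)\rho_iC_2$. Hence $V_1+V_2\ge(k+1)\psi_2$. Lemmas 2 and 4 now give
$$A\ge\Big((k+1)3^{s-1}+\frac12\sum_{j=3}^{s+1}3^{s+1-j}\Big)\psi_{s+1}=\frac{B_{s,k}}2\,\psi_{s+1}\ge\frac{B_{s,k}L}{0.7}.\qquad\square$$

Table 1 extends the worst-case family of [8] to general $k$.

**Table 1.** Problem $T(s,m,k)$, where $m\ge2$, and $k=1$ if $s=0$

| Item | Unit weight | Unit value |
|---|---|---|
| $j=1,\dots,s$ | $2^{s-j}(1+\varepsilon)$ | $(2+1/n_j)\,v_{j+1}$ |
| $s+1$ | $(1+\varepsilon)/2$ | $1$ |
| $s+i$, for $i=2,\dots,m$ | $1/(h(i)+1)+\varepsilon$ | $1/h(i)$ |

Here $n_1=k$ and $n_j=1$ for $2\le j\le s$. The capacity is $(k+1)w_1-\varepsilon$, with $\varepsilon>0$ small.

At step $j\le s$, once items $1,\dots,j-1$ have been chosen, the following hold:
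$$\begin{gathered}w_j=2w_{j+1},\qquad v_j=(2+1/n_j)v_{j+1},\qquad C_j=(n_j+1)w_j-\varepsilon,\\ Z_{j+1}\ge v_{j+1}+v_{j+2}\ge\tfrac43v_{j+1},\qquad \rho_i\le\tfrac34\rho_{j+1}\quad(i>j+1).\end{gathered}\tag{6}$$
Items $j$ and $j+1$ both have total value $(2n_j+1)v_{j+1}$. A later item has total value at most $\frac34(2n_j+2)v_{j+1}$, which is no larger. So the heuristic may choose item $j$.

Moreover, every optimal solution of $P_j$ contains all $n_j$ units of item $j$. Suppose a solution omits $l\ge1$ of them. If it contains $2l$ units of item $j+1$, exchanging these for the omitted units improves it. Otherwise its units of items after $j$ are worth at most $(2l-1+\frac94)v_{j+1}$, which is less than $lv_j+Z_{j+1}$.

In $C_{s+1}=1$ all remaining items have total value 1. The heuristic may choose the last one, after which nothing fits. One unit of each of these $m$ items is feasible, because $\sum_{i\le m}1/(h(i)+1)=1-1/h(m+1)$. This packing is optimal by Lemma 3. Thus
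$$S_{tv}=s,\qquad r_{tv}=\frac{B_{s,k}}{B_{s,k}+\lambda_m}.\tag{7}$$
The ties can be removed by multiplying the value of the item chosen at step $j$ by $1+\eta^j$, for small $\eta>0$.

For $s=0$ and general $k$ we use a result of [6], restated in [8, Section 5]. Let $\mu_k=\sum_{i\ge1}1/a_i$, where $a_1=k+1$ and $a_{i+1}=a_i(a_i+1)$. Then the infimum of $r_{tv}$ over instances with all weights at most $C/k$ is $1/(1+\mu_k)$.

**Theorem 6.** *Let the total-value heuristic have parameter $p$.*

(a) *For instances with $n\ge2$ items,*
$$E[r_{tv}]\ge1-(1-p)\sum_{s=0}^{n-2}p^s\frac{\lambda_{n-s}}{B_s+\lambda_{n-s}} .$$
*This is best possible for every $n$ and $p$.*

(b) *If all weights are at most $C/k$, then*
$$E[1-r_{tv}]\le(1-p)\Big(\frac{\mu_k}{1+\mu_k}+\sum_{s\ge1}p^s\frac{0.7}{B_{s,k}+0.7}\Big).$$
*For every $k$ and $p$, with $n$ unrestricted, the right side is less than $1.013$ times the supremum of the left side.*

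**Proof.** For (a), apply Lemma 1 and Theorem 5(a), taking $e_s=0$ for $s\ge n-1$. For (b), apply Lemma 1, Theorem 5(b) and the result just quoted. The errors in (b) are decreasing, since $\mu_k/(1+\mu_k)\ge1/(k+2)>0.7/(2k+2.7)$.

To attain (a), generate $T(s,n-s,1)$ with probability $(1-p)p^s$ for $0\le s\le n-2$. With the remaining probability, generate an instance that the heuristic solves optimally. By (7), equality holds.

For (b), generate a nearly worst instance of [6] with probability $1-p$, and $T(s,m,k)$ with probability $(1-p)p^s$ for $s\ge1$. As $m$ grows, the expected error comes arbitrarily close to the stated expression with $\lambda$ in place of $0.7$. Finally, $0.7/\lambda<1.013$. □

One might expect $\lambda$ to be the correct constant in Theorem 5(b) for every $k$, but it is not. Take $k=6$, capacity $7+6\varepsilon$, and the weight–value pairs
$$(1+\varepsilon,\,2),\qquad(\tfrac7{13}+\varepsilon,\,1),\qquad(\tfrac13+\varepsilon,\,\tfrac12),\qquad(\tfrac18+\varepsilon,\,\tfrac17).$$
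The heuristic may pack six units of the first item and seven of the last, for a value of 13, while $Z_2\ge23/14$.

Its first step is greedy-optimal. Indeed, suppose $l\ge1$ units of the first item are omitted. Up to $O(\varepsilon)$, the other items then contribute at most $\frac{13}7(l+1)$ if $l\ge2$, and at most $3+\frac32\cdot\frac5{13}$ if $l=1$. In each case this is less than $2l+23/14$.

Thus $S_{tv}=1$ and $r_{tv}\le182/191=B_{1,6}/(B_{1,6}+9/13)$. So the constant $0.7$ in Theorem 5(b) cannot be lowered below $9/13$, which exceeds $\lambda$.

## 4. Density-ordered greedy heuristic

The first inequality below is Lemma 8 of [8] when $k=1$. The second relates the density-ordered heuristic to the measure $G$ of Section 3.

**Lemma 7.** *Suppose the density-ordered heuristic, run on a subproblem of capacity 1, has $S_d=t<\infty$ and obtains value $Z^*-L$. If it packs at least $k\ge1$ units at its first step, then*
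$$Z^*\ge(k+1)2^tL,\qquad G\ge(2^{t+2}-1)L.$$

**Proof.** Let the item chosen at step $t+1$ have weight $w$ and density $\rho$, and let $R=C_{t+2}$. Since $Z_{t+1}\le\rho C_{t+1}$, (4) gives $L\le\rho R$. The items chosen earlier have density at least $\rho$, so $Z^*-L\ge\rho(1-R)$. Hence $L\le RZ^*$. By (3), $R<1/((k+1)2^t)$, which proves the first inequality.

Next, $R<w$ and $R+w\le C_{t+1}\le2^{-t}$. Therefore
$$(2^{t+2}-1)R+w=2^{t+1}(R+w)+(2^{t+1}-1)(R-w)\le2 .$$
By (2), $G\ge\rho(2-w)\ge(2^{t+2}-1)\rho R\ge(2^{t+2}-1)L$. □

**Theorem 8.** *If all weights are at most $C/k$ and the density-ordered heuristic has parameter $p$, then*
$$E[r_d]\ge1-\frac{2(1-p)}{(k+1)(2-p)} .$$
*This is best possible when $n$ is unrestricted.*

**Proof.** Apply Lemmas 1 and 7 with $e_t=1/((k+1)2^t)$.

For tightness, let every value equal the corresponding weight. Take $w_j=2^{t+1-j}(1+\varepsilon)$ for $1\le j\le t+1$ and $C=(k+1)w_1-\varepsilon$, and let the heuristic choose these items in order. It leaves capacity 1. Add an item of weight $C_{t+1}/(n_{t+1}+1)>1$, whose units fill $C_{t+1}$ exactly. Then $S_d=t$ and $1-r_d=1/C$, which tends to $e_t$ as $\varepsilon\to0$. Generate this instance with probability $(1-p)p^t$. □

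## 5. Joint and completion heuristics

The worst-case bound $2/3$ of [7] does not suffice for our purpose. We need the smaller of the two losses in a subproblem to force a large value at the preceding steps. The next lemma does this by finding a valuable block. Its inequality $V\ge2L$ recovers the bound $2/3$.

**Lemma 9.** *Let $D$ be the density-ordered value in a subproblem of capacity 1, and let $L=Z^*-\max(V,D)$. Then there is a block of weight at most $2/3$ and value at least $2L$, or a block of weight at most 1 and value at least $4L$. Consequently $V\ge2L$ and $G\ge6L$.*

**Proof.** Let $d$ be the first item chosen by the density-ordered heuristic, and let $\rho$ be its density. Its block leaves capacity $R<w_d$ and has value $U=\rho(1-R)$.

Call an item *heavy* if it weighs more than $R$. Let $\sigma\le\rho$ be the largest density of an item that is not heavy, with $\sigma=0$ if there is none. The second step, if it takes place, fills at least half of $R$ at density $\sigma$.

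Fix an optimal solution, and let its heavy units have total value $H$ and total weight $1-\tau$. Then
$$D\ge U+\sigma R/2,\qquad Z^*\le H+\sigma\tau,\qquad H\le\rho(1-\tau).\tag{8}$$

*Case 1: $\tau\ge R/2$, or the solution has at most one heavy unit.* If $\tau\ge R/2$, then
$$Z^*\le\rho(1-\tau)+\sigma\tau\le\rho(1-R/2)+\sigma R/2\le D+\rho R/2 .$$
If $\tau<R/2$, there is at most one heavy unit, so $H\le V$ and $Z^*\le V+\rho R/2$. Either way, $L\le\rho R/2$.

If $w_d\le2/3$, one unit of $d$ has value $\rho w_d\ge\rho R\ge2L$. If $w_d>2/3$, then $w_d>2R$, and one unit has value at least $4L$.

*Case 2: $\tau<R/2$, and the solution has at least two heavy units.* Let $b$ be the lightest of them, so that $R<w_b\le1/2$. Then
$$Z^*\le v_b+\rho(1-w_b)\le v_b+U.\tag{9}$$
In particular $L\le v_b$. If $w_b\le1/3$, two units of $b$ form the required block.

Otherwise there are exactly two heavy units, $a$ and $b$, and $w_a<2/3$. By (8) and $\tau<R/2$,
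$$L\le Z^*-D\le v_a+v_b-U .$$
By (9) and $V\ge2v_b$,
$$L\le Z^*-V\le U-v_b .$$
Adding these gives $v_a\ge2L$, so one unit of $a$ is the required block.

Finally, a block of the first kind fits three times in capacity 2, and a block of the second kind fits twice. □

We can now bound the error on a single instance. The bound in part (b) is a function of $S_{tv}$ plus a function of $S_d$. Its expectation therefore does not depend on how the errors of the two heuristics are related.

**Theorem 10.** *Let $s=S_{tv}$ and $t=S_d$, and put $3^{-\infty}=0$.*

(a) *For every instance, $1-r_{\rm comp}\le3^{-(s+1)}$.*

(b) *If the optimal solution is unique, then*
$$1-r_{\rm joint}\le\tfrac45\,3^{-(s+1)}+\tfrac15\,3^{-(t+1)}.$$

**Proof.** (a) We may assume $s<\infty$. Define $L$ as in Lemma 9 for $P_{s+1}$. By (4), the completion heuristic obtains at least $Z-L$. Lemma 9 gives $Z_{s+1}\ge3L$ and $G_{s+1}\ge6L$. Hence, by (5),
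$$Z\ge\frac{3^s-1}{2}\cdot6L+3L=3^{s+1}L.\tag{10}$$

(b) If $s$ or $t$ is infinite, then $r_{\rm joint}=1$, so assume both are finite.

The two heuristics make the same choices in their first $\min(s,t)$ steps. To see this, suppose they reach the same subproblem by the same greedy-optimal steps. By (4), that subproblem has a unique optimal solution. If both next steps are greedy-optimal, this solution contains both chosen blocks. Each block occupies more than half the capacity, so the two blocks belong to the same item.

*Case 1: $t<s$.* By Theorem 5(a) and $1/2<\lambda<0.7$,
$$1-r_{\rm joint}\le\frac{\lambda}{B_s+\lambda}\le\tfrac75\,3^{-(s+1)}.$$
This suffices, because $\frac15\,3^{-(t+1)}\ge\frac35\,3^{-(s+1)}$.

*Case 2: $t=s$.* Both heuristics reach the same subproblem $P_{s+1}$. The joint heuristic therefore obtains at least $Z-L$, with $L$ as in (a), and (10) applies.

*Case 3: $t=s+u$ with $u\ge1$.* Again both heuristics reach $P_{s+1}$. There the density-ordered heuristic makes $u$ further greedy-optimal steps. Let $L$ be its loss. By (4), (5) and Lemma 7 with $k=1$,
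$$Z\ge\frac{3^s-1}2(2^{u+2}-1)L+2^{u+1}L\ge\frac{3^s}{2}(2^{u+2}-1)L .$$
Thus
$$1-r_{\rm joint}\le\frac{6}{2^{u+2}-1}\,3^{-(s+1)}.$$
For $u=1$ the coefficient is $\frac67$, which is less than $\frac45+\frac1{15}$. For $u\ge2$ it is at most $\frac25$, which is less than $\frac45$. □

Table 2 shows that (a) is tight for every $s$, and that (b) is tight when $t=s$.

**Table 2.** Problem $J(s)$, with capacity $2^s(1+\varepsilon)-\varepsilon$

| Item | Unit weight | Unit value |
|---|---|---|
| $j=1,\dots,s$ | $2^{s-j}(1+\varepsilon)$ | $3^{s+1-j}$ |
| $s+1$ | $2/3$ | $1$ |
| $s+2$ | $2/3-\varepsilon$ | $1-2\varepsilon$ |
| $s+3$ | $1/3+\varepsilon$ | $1/2-\varepsilon$ |

For $j<s$, conditions (6) hold with $n_j=1$. So item $j$ has the largest total value and belongs to every optimal solution of $P_j$.

The same is true for $j=s$. In capacity $2+\varepsilon$ no item has total value above 3, and a solution without item $s$ is worth at most $\frac32(2+\varepsilon)<4\le Z_s$. Item $j$ is also the densest feasible item at each step $j\le s$.

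In $C_{s+1}=1$ both heuristics choose item $s+1$ and stop. The unique optimum of this subproblem takes items $s+2$ and $s+3$. Hence $J(s)$ has a unique optimum and $S_{tv}=S_d=s$. Every density-ordered completion reproduces the common greedy solution, so
$$r_{\rm joint}=r_{\rm comp}=\frac{B_s}{B_s+\frac12-3\varepsilon}\longrightarrow1-3^{-(s+1)}\qquad(\varepsilon\to0).\tag{11}$$
Ties can be removed as for Table 1.

**Theorem 11.** *Let the total-value heuristic have parameter $p$.*

(a) *The completion heuristic satisfies*
$$E[r_{\rm comp}]\ge\frac{2}{3-p}.$$

(b) *If the density-ordered heuristic has parameter $p'$ and the optimal solution is almost surely unique, then*
$$E[r_{\rm joint}]\ge\frac45\cdot\frac2{3-p}+\frac15\cdot\frac2{3-p'}.$$
*In particular, $E[r_{\rm joint}]\ge2/(3-p)$ when $p'=p$.*

*For every $p$, the bound $2/(3-p)$ is best possible in both parts when $n$ is unrestricted. For instances with $n\ge2$ items, the function $2/(3-x)$ may be replaced in both inequalities by*
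$$f_n(x)=\frac2{3-x}+\frac{1-x}{3-x}\Big(\frac x3\Big)^{n-1}.$$

**Proof.** If a heuristic has parameter $x$, Lemma 1 gives
$$E[3^{-(S+1)}]\le(1-x)\sum_{s\ge0}x^s3^{-(s+1)}=1-\frac2{3-x}.$$
With $n$ items, a finite $S$ is at most $n-2$. The sum may then stop at $s=n-2$, and the right side becomes $1-f_n(x)$. Taking expectations in Theorem 10 proves the inequalities.

For tightness, generate $J(s)$ with probability $(1-p)p^s$ for each $s\ge0$. Both heuristics have parameter $p$, and the optimum is unique. By (11), both expected ratios tend to $2/(3-p)$ as $\varepsilon\to0$. □

Since $3^{-(s+1)}=\frac12/(B_s+\frac12)$, the bound $f_n(p)$ is exactly (1) with $1/2$ in place of $\lambda$. Each error term is thereby multiplied by at most $(1+\lambda)/(3\lambda)<0.82$. For $n\ge3$, $f_n(p)$ also exceeds the exact total-value bound of Theorem 6(a). No analysis of the total-value heuristic alone can therefore match it.

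The uniqueness assumption in (b) holds whenever the values have a joint density conditional on the weights and the capacity. This is because there are finitely many feasible solutions, and any two of them tie only on a hyperplane of value vectors.

## 6. Conclusion

For instances with a unique optimum and a common parameter $p$, the joint heuristic has the tight average guarantee $2/(3-p)$ when the number of items is unrestricted. This exceeds the guarantee of each component, as was suggested in [8]. We have not determined whether uniqueness can be dropped. It is used only to show that two greedy-optimal choices coincide, and the completion heuristic does not need it.

For $k\ge2$, a gap of at most 1.3% remains in the expected error of the total-value heuristic. The example following Theorem 6 shows that the family in Table 1 is not always extremal, so closing the gap will require other instances. The question in [8] of deriving $p$ for specific distributions is not addressed here.
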